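# MARKET-PRICE IDENTIFICATION WITHOUT A COPULA FAMILY: TOTAL POSITIVITY, BOUNDS, AND INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bidder's log shows each of its bids, and shows the market price only for the auctions it won. When bid and price are dependent, the log does not determine the price distribution. A recent theorem gives a sharp band under affiliation and a point once a one-parameter copula family is specified. We show that a shape restriction can replace the family. Affiliation is total positivity of order two. Each higher order yields further closed-form bounds, and all orders together yield a point. Suppose the margins are continuous, the copula density is real analytic, and every bid can win. Then any totally positive law with the same log, smooth or not, has the true price distribution below the largest bid. This covers the positively dependent Gaussian, Clayton, Gumbel, and Frank copulas, and a nonparametric class of common-value models, with no need to know which applies. At a Gaussian law whose smallest bid can win, the sharp band of order $r$ has width $r^{-r/2}e^{O(r)}$, so no finite order suffices. We also give a confidence band that is valid at every sample size for every totally positive law. At the same Gaussian law its width is $n^{-1/2+o(1)}$, and the $o(1)$ cannot be removed.

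## 1 INTRODUCTION

A bidder in online advertising needs the distribution of the market price, and its own log is usually the only evidence. Each record contains the bid $B$. It contains the price $Z$ if $Z\le B$, and otherwise says that the auction was lost. Since the bidder and its rivals react to the same information, $B$ and $Z$ are dependent. The price distribution is then known only up to the bounds of Peterson (1976).

Anonymous (2026) studies this problem on a finite price grid. The main result of that paper, its Theorem 1, has two parts. Under affiliation (Milgrom & Weber, 1982), the price CDF lies in a sharp closed-form band. Within a known one-parameter copula family, and provided the smallest bid can win, the CDF is identified up to the largest bid. The first assumption is qualitative but leaves a band. The second gives a point but fixes the dependence up to one number, and a good fit does not show that the family is right.

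We ask whether a qualitative assumption can give a point. Affiliation says that the $2\times2$ minors of the price–bid table are nonnegative. In standard signal models the larger minors are nonnegative too, as they are for all four copula families fitted by Anonymous (2026) when the dependence is positive (Proposition 1). A hidden cell of the table is a corner of many minors whose other entries are observed. These minors bound it from above or from below, according to the parity of their size (Theorem 1(i)).

Our main result is that total positivity of all orders closes the band (Theorem 1(ii)). If the true law has continuous margins and an analytic copula density, and every bid can win, no totally positive rival can reproduce the log with a different price CDF below the largest bid. The rival is otherwise unrestricted. No family, instrument, or bid experiment is used.

We then measure the cost of giving up the family when the truth is Gaussian. The sharp band of order $r$ has width $r^{-r/2}e^{O(r)}$, with matching upper and lower bounds (Theorem 2). A confidence band valid over the whole totally positive class loses only a factor $n^{o(1)}$ against the parametric rate, and some unbounded loss is necessary (Theorem 3).

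## 2 PROBLEM SETUP AND THEORY

**Notation.** The price $Z$ and bid $B$ are real, so a finite grid is a special case. A record is $O=(B,W,WZ)$ with $W=\mathbf 1\{Z\le B\}$. Features are held fixed. The true law of $(Z,B)$ is $P$, with price CDF $F$ and bid CDF $G$. The ends of the bid support are $b_0$ and $b_{\max}$, possibly infinite. Another law $Q$ has price CDF $F_Q$. We write $Q\sim P$ if both give the same law of $O$, that is, if they have the same bid margin and agree on the win region $\{z\le b\}$. Intervals may be single points or unbounded, and $I<I'$ means that $I$ lies strictly to the left of $I'$.

### 2.1 What lies beyond affiliation

A finite measure $Q$ on the plane is *totally positive of order $r$*, or $\mathrm{TP}_r$, if

$$\det\big[Q(I_i\times J_j)\big]_{i,j=1}^m\ge0$$

for all $m\le r$ and all intervals $I_1<\dots<I_m$ and $J_1<\dots<J_m$. It is $\mathrm{TP}_\infty$ if this holds for every $r$. Order two is affiliation. At every order, the property survives nondecreasing transformations of either variable, including rounding to a grid.

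**Proposition 1** (Common-value signals)**.** *Let $V$ be a real random variable with any distribution. Given $V=s$, let $X$ and $Y$ be independent with densities proportional to $e^{sx}h_1(x)$ and $e^{sy}h_2(y)$, where each $h_i$ is positive and real analytic on an open interval and zero elsewhere. Let $Z$ and $B$ be nondecreasing functions of $X$ and $Y$, respectively. Then their law is $\mathrm{TP}_\infty$. If its margins are continuous, its copula density is real analytic on $(0,1)^2$.*

This follows from the classical theory (Karlin, 1968). Normal signals with normal $V$ give the Gaussian copulas with $\rho\in[0,1)$. Taking $h_i=\mathbf 1_{(-\infty,0)}$ and $V>0$ gives every frailty copula, including Clayton, Gumbel, and Frank with positive dependence (Marshall & Olkin, 1988).

For a $\mathrm{TP}_r$ law $P$, the width of the sharp band of order $r$ at price $k$ is

$$w_r(k)=\sup\big\{F_Q(k)-F_{Q'}(k):\ Q,Q'\text{ are }\mathrm{TP}_r,\ Q\sim Q'\sim P\big\}.$$

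Theorem 1(i) of Anonymous (2026) computes $w_2$ on a grid.

### 2.2 What total positivity identifies

Given a measure $Q$ and intervals $I_1<\dots<I_m<I$ and $J<J_1<\dots<J_m$, put

$$A_{ij}=Q(I_i\times J_j),\qquad p_j=Q(I\times J_j),\qquad q_i=Q(I_i\times J).$$

If $A$ is invertible, we call the intervals $I_i,J_j$ a *frame* of size $m$ and define

$$S_Q(I,J)=p^\top A^{-1}q.$$

We call $P$ *regular* if $F$ and $G$ are continuous, the copula has a real-analytic density on $(0,1)^2$, and $F(B)>0$ almost surely. The last condition says that almost every bid can win. It is weaker than the anchor condition $F(b_0)>0$ of Anonymous (2026).

**Theorem 1** (Bounds at each order, and identification without a family)**.**

(i) *Let $P$ be $\mathrm{TP}_{m+1}$, with arbitrary margins. Fix $a<k$, an interval $J\subset[a,k)$, and a frame of size $m$ with every $I_i\subset(-\infty,a]$ and every $J_j\subset[k,\infty)$. The observable law determines*

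$$S=S_P\big((a,k],J\big),\qquad \Delta=P(Z>a,\ B\in J)-S_P\big((a,\infty),J\big).$$

*Moreover $(-1)^m\Delta\ge0$, and $P(a<Z\le k,\ B\in J)$ lies between $S$ and $S+\Delta$. If $P$ is a mixture of $m$ product laws, then $\Delta=0$.*

(ii) *Let $P$ be regular. Every $\mathrm{TP}_\infty$ law $Q\sim P$ coincides with $P$ on $\{(z,b):z<b_{\max}\}$. In particular, $F_Q(k)=F(k)$ for every $k<b_{\max}$.*

To bound $F(k)$ by part (i) when $b_0$ is finite and $b_0<k$, take $a=b_0$ and $J=[b_0,k)$ in

$$F(k)=F(b_0)+P(b_0<Z\le k\le B)+P(b_0<Z\le k,\ B<k).\tag{1}$$

The first two terms are observed. Bounds from different frames can be intersected with each other and with the affiliation band.

Part (ii) gives $w_\infty(k)=0$ at every regular $\mathrm{TP}_\infty$ law. It can also be read with $Q$ as the truth and $P$ as a fitted model. If the truth is $\mathrm{TP}_\infty$ and a regular Gaussian model reproduces the observable law exactly, that model is correct below the largest bid. Under total positivity, an exact fit therefore confirms the family.

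The proof advances into the loss region one small tile at a time. We choose frames of maximal determinant next to the tile and show that their predictions converge to the true mass. Even and odd sizes then trap the mass of any rival. The recovered tile supplies entries for the next step.

The conclusion is stable. Let $d(Q,P)$ be the supremum of $|Q(I\times J)-P(I\times J)|$ over products of intervals that lie in the win region or have $I=\mathbb R$.

**Corollary 1** (Stability)**.** *Let $P$ be regular and $k<b_{\max}$. For every $\epsilon>0$ there are $r<\infty$ and $\eta>0$ such that each $\mathrm{TP}_r$ law $Q$ with $d(Q,P)\le\eta$ satisfies $\sup_{z\le k}|F_Q(z)-F(z)|\le\epsilon$. If $P$ is also $\mathrm{TP}_\infty$ and both variables are rounded up to a common grid, then $w_\infty(k)$ for the rounded law tends to zero with the mesh.*

### 2.3 The width of the band at each order

We now take the truth to be the working model of Anonymous (2026), with continuous margins.

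**(G)** The margins of $P$ are continuous, its copula is Gaussian with $\rho\in(0,1)$, and $b_0<k<b_{\max}$ with $0<F(b_0)<F(k)<1$.

**Theorem 2** (Width of the sharp band)**.** *Under (G) there is a constant $C$ such that, for all $r\ge2$,*

$$C^{-r}r^{-r/2}\le w_r(k)\le C^{r}r^{-r/2}.$$

*The bounds of Theorem 1(i) achieve the upper estimate.*

*That estimate also holds for a Gaussian copula on a finite grid, with $C$ depending only on $\rho$ and $\epsilon>0$, under the following conditions. We have $b_0<k$ and $F(k)\le1-\epsilon$. There are $r-1$ price atoms $z\le b_0$ with $F(z-)\ge\epsilon$, and $r-1$ bid atoms $b\ge k$ with $G(b-),G(b)\in[\epsilon,1-\epsilon]$.*

The width decays faster than any geometric sequence but is positive at every finite order. The proof also shows that refining the grid does not close the affiliation band, in contrast with Corollary 1.

### 2.4 What the confidence band guarantees

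Let $\hat P_n$ be the empirical law of $n$ i.i.d. pairs $(Z,B)$. The log determines its mass on every rectangle used by $d$. For $\alpha\in(0,1/2)$, set

$$\eta_n=\sqrt{32\log\big(8(n+1)^4/\alpha\big)/n}.$$

Let $\mathcal C_n(z)$ be the smallest closed interval containing $F_Q(z)$ for all $\mathrm{TP}_\infty$ laws $Q$ with $d(Q,\hat P_n)\le\eta_n$.

**Theorem 3** (Coverage and a near-parametric rate)**.** *Let $P$ be $\mathrm{TP}_\infty$. The event $\mathcal E_n=\{d(P,\hat P_n)\le\eta_n\}$ has probability at least $1-\alpha$, and the following hold.*

(i) *On $\mathcal E_n$, $F(z)\in\mathcal C_n(z)$ for every $z$. If $P$ is regular and $k<b_{\max}$, there are constants $\epsilon_n\to0$ with $\sup_{z\le k}|\mathcal C_n(z)|\le\epsilon_n$ on $\mathcal E_n$.*

(ii) *Under (G), for a constant $C$ and all large $n$, one can take*

$$\epsilon_n=n^{-1/2}\exp\big(C\log n/\log\log n\big).$$

(iii) *Let $\mathcal I_n$ be any intervals computed from the log that cover $F_Q(k)$ with probability at least $1-\alpha$ under every $\mathrm{TP}_\infty$ law $Q$. Under (G), for every $M>0$,*

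$$\liminf_{n\to\infty}\ \mathbb P\big(\sqrt n\,|\mathcal I_n|>M\big)\ge1-2\alpha.$$

The band makes no use of the Gaussian form. It adapts to that form and stays valid at every other totally positive law.

## 3 PLUG-IN BOUNDS FROM THE WIN CELLS

The definition of $\mathcal C_n$ optimizes over laws. When the bidder knows its bid floor $b_0$, linear algebra gives an explicit alternative. Take $I=(b_0,k]$, $J=[b_0,k)$, and a frame as in Theorem 1(i). Compute $\hat A,\hat p,\hat q$ from cell frequencies. Write $\kappa(A)=\sum_{i,j}|(A^{-1})_{ij}|$, and keep the frame if $\eta_n\kappa(\hat A)\le1/2$. Then set

$$\hat S=\hat p^\top\hat A^{-1}\hat q,\qquad \hat e=2\eta_n\big(1+\|\hat A^{-1}\hat q\|_1\big)\big(1+\|\hat A^{-\top}\hat p\|_1\big).$$

The last term of (1) is at least $\hat S-\hat e$ for an even frame and at most $\hat S+\hat e$ for an odd one. Each of the other two terms is within $\eta_n$ of its frequency. By Lemma A.4, these statements hold for all frames at once on $\mathcal E_n$, so frames may be chosen from the data. Under (G), the best pair of frames attains the rate of Theorem 3(ii) (Appendix A.4).

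## 4 EXAMPLES AND COUNTEREXAMPLES

**Order three can close the affiliation band on a grid.** Let the bids $2,3,4$ be equally likely. Give the prices $1,2,3,4$ the conditional probabilities $(4,3,2,1)/10$, $(1,1,1,1)/4$, and $(1,2,3,4)/10$, respectively. This law is affiliated and a mixture of two product laws, so it is $\mathrm{TP}_\infty$. The only unknown is $x=P(Z=3\mid B=2)$, and $F(3)=(2.05+x)/3$. Affiliation requires $0.3\ge x\ge0.3-x$. Theorem 1(i), with prices $1,2$ and bids $3,4$ as the frame, gives $x=0.2$.

| Assumption | Identified set for $F(3)$ |
|---|---|
| None | $[41/60,\ 47/60]$ |
| Affiliation | $[44/60,\ 47/60]$ |
| $\mathrm{TP}_3$ | $\{45/60\}$ |

**The hypotheses cannot simply be dropped.** Theorem 2 shows that all orders are needed. The next result treats the other assumptions.

**Proposition 2** (Limits of the result)**.**

(i) *Two $\mathrm{TP}_\infty$ laws with continuous margins of full support can have the same observable law and different price margins.*

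(ii) *If $P$ is $\mathrm{TP}_\infty$ with continuous margins and $0<P(F(B)=0)<1$, then $w_\infty(k)>0$ for some $k<b_{\max}$.*

(iii) *On the grid $\{1,\dots,K\}$, a Gaussian copula with $\rho\in(0,1)$ and a positive price pmf has $w_\infty(k)>0$ at every grid point $b_0<k<K$.*

(iv) *Under (G) there is $\delta>0$ with the following property. At every sample size, any interval for the price CDF at $k$ with coverage $1-\alpha$ over all regular laws has length at least $\delta$ with probability at least $1-2\alpha$.*

By part (iv), analyticity alone gives no shrinking confidence interval. Total positivity is what makes the extrapolation stable.

## 5 RELATED WORK

The closest result is Theorem 1 of Anonymous (2026), whose lower edge builds on Slud & Rubinstein (1983). Its upper edge chains cell-ratio inequalities, which are our frames of size one. The same observation scheme is known in survival analysis as semi-competing risks. There, Fine et al. (2001) use the Clayton model and Lakhal et al. (2008) use parametric Archimedean families. For ordinary dependent censoring, Zheng & Klein (1995) fix the copula, and Czado & Van Keilegom (2023) restrict both copula and margins. Tedesco (2026) allows an unknown Archimedean generator, given an excluded covariate. We use neither an Archimedean form nor a covariate.

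Arellano & Bonhomme (2017) identify a selection model by analytic extrapolation, which compares analytic copulas with one another. In Theorem 1(ii) the rival need not even have a density. Proposition 2(iv) shows that this distinction matters for inference. That infinitely many sign conditions can force unique continuation goes back to Bernstein (1929), and Brown & Grabovsky (2024) quantify it for completely monotone functions.

Several of our tools come from other settings. The formula $p^\top A^{-1}q$ is the usual completion of a missing low-rank block (Cai et al., 2016). Fallat et al. (2000) study missing entries of totally positive matrices. Waghmare & Panaretos (2022) characterize unique covariance completions through Schur complements. Mösching & Dümbgen (2020) use a density-free definition of order two. The maximal-determinant estimate in Lemma A.1 is due to Schneider (2010) and Goreinov & Tyrtyshnikov (2011). Our confidence band follows the neighborhood method of Donoho (1988), and Theorem 3(iii) is a zero-information argument in the manner of Chamberlain (1986).

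## 6 DISCUSSION

Affiliation is the first of a sequence of restrictions on the price–bid table. At regular laws the whole sequence identifies the price distribution, a conclusion for which the earlier theorem needs a specified family.

The result does not contain that theorem in every case. It excludes negative dependence. On a fixed grid it generally gives a band, as Proposition 2(iii) shows it must. We do not claim that the finite-order bounds are exactly sharp. Rates are proved only at Gaussian laws, with constants that we have not optimized, and we report no experiments. Rates at other regular laws remain open.

## A PROOFS

The proofs follow the order of the main text. The letter $C\ge1$ denotes constants that do not depend on $m$, $r$, or $n$ and may change between lines.

### A.1 Total positivity

We use three standard facts.

**(T1)** Restriction to a product of intervals preserves $\mathrm{TP}_r$. So do nondecreasing maps of the coordinates, since preimages of ordered intervals are ordered intervals or empty.

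**(T2)** Call a kernel $K$ $\mathrm{TP}_r$ if its minors at increasing points are nonnegative up to order $r$. If $Q$ has density $K$, multilinearity gives

$$\det[Q(I_i\times J_j)]=\int_{\prod I_i\times\prod J_j}\det[K(x_i,y_j)]\,d\mathbf x\,d\mathbf y.\tag{2}$$

Thus a $\mathrm{TP}_r$ density gives a $\mathrm{TP}_r$ measure. The kernels $e^{xy}$ and $\mathbf 1\{x\le y\}$ are $\mathrm{TP}_\infty$, the first with strictly positive minors. Total positivity is preserved by transposition, by multiplication with nonnegative functions of one variable, and by composition $\int K(x,s)K'(s,y)\,d\sigma(s)$ against a positive measure (Karlin, 1968).

**(T3)** A weak limit of $\mathrm{TP}_r$ laws is $\mathrm{TP}_r$. The inequalities pass to the limit when no interval endpoint is an atom of a limiting margin. In general, each finite end of an interval cuts the line just left or just right of a point $t$. Move that cut to $t-\zeta$ or $t+\zeta$, respectively. For small $\zeta$ the resulting open intervals remain ordered, and their indicators converge pointwise as $\zeta\downarrow0$. It suffices to avoid the countably many $\zeta$ that meet atoms.

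*Proof of Proposition 1.* The density of $(X,Y)$ is $h_1(x)h_2(y)\int e^{sx}e^{sy}\,d\sigma(s)$, where $\sigma$ is the law of $V$ divided by the two normalizing constants. Facts (T2) and (T1) give total positivity.

A Laplace transform of a positive measure that is finite almost everywhere on an open interval is finite and analytic throughout it. Hence the joint density and both marginal densities are positive and analytic on their domains. The marginal CDFs then have analytic inverses on $(0,1)$, so the copula density is analytic. If $Z$ and $B$ have no atoms, the maps from $X$ and $Y$ are strictly increasing and leave the copula unchanged. □

### A.2 Identification

*Proof of Theorem 1(i).* For any finite measure $Q$ and any frame, moving the first column to the end and taking a Schur complement gives

$$\det\begin{pmatrix}q&A\\ Q(I\times J)&p^\top\end{pmatrix}=(-1)^m\det A\,\big[Q(I\times J)-S_Q(I,J)\big].\tag{3}$$

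The rows and columns on the left are in increasing order. If $Q$ is $\mathrm{TP}_{m+1}$, the left side is nonnegative and $\det A>0$. Therefore

$$(-1)^m\big[Q(I\times J)-S_Q(I,J)\big]\ge0.\tag{4}$$

Apply (4) to $P$ with $I=(a,k]$ and with $I=(k,\infty)$. The two brackets have the same sign and sum to $\Delta$, so the first lies between $0$ and $\Delta$.

Every cell entering $S$ lies in the win region. The other quantities entering $\Delta$ have the form $P(B\in J')-P(Z\le a,\ B\in J')$ with $J'\subset[a,\infty)$, and are also observed. For a mixture of $m$ product laws, the matrix in (3) has rank at most $m$, which gives $\Delta=0$. □

For part (ii), let $c$ be the copula density. Its *rank* is the supremum of the orders of its nonzero minors $\det[c(u_i,v_j)]$. A minor is an analytic function of its arguments. Hence, at every order up to the rank, a nonzero minor can be found inside any open rectangle.

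**Lemma A.1** (Extrapolation across a corner)**.** *Let $c$ be real analytic on $(0,1)^2$ with infinite rank, and let $\Lambda\subset(0,1)$ be a compact interval. There is $h>0$ with the following property. For every $(s,t)\in\Lambda^2$ and each $m\ge1$, one can choose $0<s_1<\dots<s_m\le s$ and $t\le t_1<\dots<t_m<1$ with $A=[c(s_i,t_j)]$ invertible, so that*

$$c_m(u,v)=\sum_{i,j}c(u,t_j)\,(A^{-1})_{ji}\,c(s_i,v)$$

*converges to $c$ uniformly on $[s,s+h]\times[t-h,t]$ as $m\to\infty$.*

*Proof.* By compactness there are $\delta,M>0$ such that $c$ extends holomorphically, with modulus at most $M$, to a neighborhood of the closed bidisc of radius $2\delta$ about every $(s,t)\in\Lambda^2$. Take $2\delta$ smaller than the distance from $\Lambda$ to $\{0,1\}$.

Let $R=[s-\delta,s]\times[t,t+\delta]$. Let $V_m>0$ be the largest modulus of an order-$m$ minor with points in $R$, and choose $s_i,t_j$ attaining it. Put $V_0=1$, $c_0=0$, and $E_m=c-c_m$. Let $d_m$ be the uniform distance on $R$ from $c$ to the sums of $m$ products $f(u)g(v)$. Then $d_m\le M$, and truncating the Taylor series in $u$ gives $d_m\le2^{1-m}M$.

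*Step 1.* For $(u,v)\in R$, let $H$ be $A$ bordered by the row $u$ and the column $v$. Then $|\det H|=V_m|E_m(u,v)|$. If this is nonzero, Cramer's rule bounds each entry of $H^{-1}$ by $1/|E_m(u,v)|$. For any $d>d_m$ there is a matrix $N$ with entries of modulus at most $d$ such that $H-N$ is singular. In the maximum row-sum norm,

$$1\le\|H^{-1}N\|\le(m+1)^2d/|E_m(u,v)|.$$

Thus $|E_m|\le(m+1)^2d_m$ on $R$. Since $c$ has infinite rank, $E_m$ does not vanish identically on $R$, so $d_m>0$.

*Step 2.* The same bordering identity gives $|E_{m-1}|\le V_m/V_{m-1}$ on $R$. As $c_{m-1}$ is a sum of $m-1$ products, $d_m\le V_m/V_{m-1}$. By Cramer's rule, every entry of $A^{-1}$ has modulus at most $V_{m-1}/V_m\le1/d_m$. On the bidisc, therefore,

$$|E_m|\le M+m^2M^2/d_m\le(m+1)^2M^2/d_m.$$

*Step 3.* Let $\omega$ be the harmonic measure of the slit $[-\delta,0]$ in the disc of radius $2\delta$. Suppose a holomorphic function is bounded by $K$ on the disc and by $\epsilon\le K$ on the slit. The two-constants theorem bounds it by $\epsilon^{\omega}K^{1-\omega}$ (Ransford, 1995). The tip of the slit is a regular boundary point, so $\omega\ge3/4$ on $(0,h]$ for some $h\in(0,\delta)$ depending only on $\delta$.

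Apply this bound in the variable $u-s$ for each $v\in[t,t+\delta]$. Then apply it in $t-v$ for each $u\in[s,s+h]$. On $[s,s+h]\times[t-h,t]$ we obtain

$$|E_m|\le(m+1)^2\,d_m^{9/16}\,(M^2/d_m)^{7/16}=(m+1)^2M^{7/8}d_m^{1/8}\longrightarrow0.\qquad\square$$

*Proof of Theorem 1(ii).* We use only that $Q$ is $\mathrm{TP}_\infty$, has bid margin $G$, and agrees with $P$ on the open set $\{z<b\}$. Since $G$ is continuous, each line of constant bid is null under both laws. Fix $k<b_{\max}$, so that $G(k)<1$. We claim that

$$Q(Z\le k,\ B\ge a)=P(Z\le k,\ B\ge a)\quad\text{for every }a.\tag{5}$$

These quadrants determine a measure on $\{z<b_{\max}\}$, so (5) proves the theorem. It is immediate for $a\ge k$. In Steps 1 and 2, assume $a<k$ and $F(a)>0$.

*Step 1. Finite rank.* Let $c$ have rank $m$. Choose a nonzero order-$m$ minor with row points in $(0,F(a))$ and column points in $(G(k),1)$. The preimages under $F$ and $G$ of small intervals about these points form a frame with $I_i\subset(-\infty,a)$ and $J_j\subset(k,\infty)$.

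Take $J=[a,k)$. By (2), applied to $c$, all order-$(m+1)$ minors of cell masses of $P$ vanish. So (3) gives $P((a,k]\times J)=S$ and $\Delta=0$. The quantities $A$, $S$, and $\Delta$ are the same under $Q$, and part (i) gives $Q((a,k]\times J)=S$. The rest of the quadrant lies in $\{z<b\}$ up to null lines. This proves (5).

*Step 2. Infinite rank.* Restrict $Q$ and $P$ to $(-\infty,k]\times[a,\infty)$, and push the restrictions forward by $(F,G)$ to measures $\nu$ and $\mu$. Both live on $D=[0,F(k)]\times[G(a),1]$. The measure $\mu$ has density $c$ there, and $\nu$ is $\mathrm{TP}_\infty$ by (T1). They agree on

$$D_0=D\cap\big(\{u<F(a)\}\cup\{v>G(k)\}\big),$$

because the preimage of $D_0$ in the quadrant lies in $\{z<b\}$.

Take $\Lambda=[\lambda,1-\lambda]$ with $0<\lambda<\min\{F(a),1-G(k),1/2\}$, and take $h$ from Lemma A.1. If the rectangle $(D\setminus D_0)\cap\Lambda^2$ is nonempty, partition it into finitely many tiles $U_i\times T_j$ with sides at most $h$. Order them so that $U_1<U_2<\cdots$ and $T_1>T_2>\cdots$. Let each $U_i$ contain its left end and each $T_j$ its right end. We show that $\nu=\mu$ on every tile, by induction on $i+j$.

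Let $I\times J$ be a rectangle in $U_i\times T_j$. Apply Lemma A.1 at $(s,t)=(\min U_i,\max T_j)$. For fixed $m$ and small $\zeta>0$, the intervals $I_l=(s_l-\zeta,s_l)$ and $J_l=(t_l,t_l+\zeta)$ form a frame for $\mu$. Every cell entering $A,p,q$ is covered by $D_0$ and earlier tiles. Hence $S_\nu(I,J)=S_\mu(I,J)$. Dividing $A$ by $\zeta^2$ and $p,q$ by $\zeta$ shows that this value tends to $\int_{I\times J}c_m$ as $\zeta\downarrow0$. By (4),

$$(-1)^m\Big[\nu(I\times J)-\int_{I\times J}c_m\Big]\ge0.$$

Letting $m\to\infty$ through even and then odd values gives $\nu(I\times J)=\mu(I\times J)$. This completes the induction.

Letting $\lambda\downarrow0$ gives $\nu=\mu$ on $D\cap(0,1)^2$. The lines $v=0$ and $v=1$ are $\nu$-null because $G(B)$ is uniform under $Q$. The part of $D$ with $u=0$ lies in $D_0$. The line $u=1$ meets $D$ only if $F(k)=1$, and then $\nu(D)\le1-G(a)=\mu(D)$ leaves no mass for it. So $\nu(D)=\mu(D)$, which is (5).

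*Step 3.* Suppose $F(a)=0$, and let $z_0=\max\{z:F(z)=0\}$. Then $B>z_0\ge a$ almost surely under both laws. Equation (5) follows from the cases $a'>z_0$ by letting $a'\downarrow z_0$. □

*Proof of Corollary 1.* Suppose the first claim fails. Then there are $\mathrm{TP}_n$ laws $Q_n$ with $d(Q_n,P)\to0$ and $\sup_{z\le k}|F_{Q_n}(z)-F(z)|>\epsilon$. Apply one increasing homeomorphism from $\mathbb R$ onto $(0,1)$ to both coordinates. This preserves the win rule, $d$, and regularity.

A subsequence now converges weakly to a law $Q$, which is $\mathrm{TP}_\infty$ by (T3). It has bid margin $G$. It agrees with $P$ on every $Q$-continuity rectangle in $\{z<b\}$, and hence on that open set. The preceding proof gives $F_Q=F$ below $b_{\max}$. Since $F$ is continuous, the CDFs converge pointwise there, and uniformly on $(-\infty,k]$ by monotonicity. This is a contradiction.

The rounded law is $\mathrm{TP}_\infty$ by (T1). Its joint CDF converges uniformly to that of $P$ as the mesh vanishes. Every law observationally equivalent to it has the same distance $d$ from $P$, and this distance tends to zero. The first claim now gives the second. □

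### A.3 Width at a Gaussian law

Write $Z=F^{-1}(\Phi(X))$ and $B=G^{-1}(\Phi(Y))$, where $(X,Y)$ is standard bivariate normal with correlation $\rho$. Its density is

$$\varphi(x,y)=g(x)g(y)e^{\gamma xy},\qquad \gamma=\frac{\rho}{1-\rho^2},\qquad g(x)\propto e^{-x^2/(2(1-\rho^2))}.$$

Put $x_0=\Phi^{-1}(F(b_0))$, $x_*=\Phi^{-1}(F(k))$, and $y_0=\Phi^{-1}(G(k-))$. Price and bid intervals correspond to intervals of $X$ and $Y$, which we call latent. With continuous margins, every latent interval arises in this way up to null sets. Let $D_m(\mathbf x,\mathbf y)=|\det[e^{\gamma x_iy_j}]|$, with the empty determinant equal to one.

**Lemma A.2** (Adding a row and a column)**.** *If $|x|,|x_i|\le L$ and $|y|,|y_j|\le L'$, then for some $|\vartheta|\le3\gamma LL'$,*

$$D_{m+1}\big((\mathbf x,x),(\mathbf y,y)\big)=D_m(\mathbf x,\mathbf y)\,\frac{\gamma^me^{\vartheta}}{m!}\prod_{i=1}^m|x-x_i|\prod_{j=1}^m|y-y_j|.$$

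*Proof.* The case $m=0$ is immediate. The formula of Harish-Chandra (1957) and Itzykson & Zuber (1980) states that

$$D_m=H_m\,\frac{\prod_{i<j}\gamma|x_i-x_j||y_i-y_j|}{\prod_{i=1}^{m-1}i!},\qquad H_m(\mathbf x,\mathbf y)=\mathbb E\,e^{\gamma\operatorname{tr}(\operatorname{diag}(\mathbf y)U\operatorname{diag}(\mathbf x)U^*)},$$

where $U$ is a Haar unitary matrix. We must show that $|\log(H_{m+1}/H_m)|\le3\gamma LL'$.

In dimension $m+1$, let $N=U\operatorname{diag}(\mathbf x,x)U^*$, and let $N'$ be its leading $m\times m$ block. The trace equals $yN_{m+1,m+1}+\operatorname{tr}(\operatorname{diag}(\mathbf y)N')$. The first term has modulus at most $LL'$. The law of $N'$ is unitarily invariant, so dropping that term turns $H_{m+1}$ into $\mathbb E H_m(\boldsymbol\xi,\mathbf y)$, where $\boldsymbol\xi$ lists the eigenvalues of $N'$.

After sorting, both $\boldsymbol\xi$ and $\mathbf x$ interlace $(\mathbf x,x)$, so $\|\boldsymbol\xi-\mathbf x\|_1\le2L$. Replacing $\boldsymbol\xi$ by $\mathbf x$ changes the trace in $H_m$ by at most $L'\|\boldsymbol\xi-\mathbf x\|_1\le2LL'$. □

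**Lemma A.3** (Gaussian frames)**.** *Under (G), for each $m\ge1$ there is a frame with $I_i\subset(-\infty,b_0]$ and $J_j\subset[k,\infty)$ such that, for $J=[b_0,k)$ and every $I=(b_0,z]$ with $b_0<z\le k$,*

$$|P(I\times J)-S_P(I,J)|\le C^mm^{-m/2},$$

$$\|A^{-1}q\|_1+\|A^{-\top}p\|_1\le C^m,\qquad \kappa(A)\le C^mm^{m/2}.$$

*Proof.* Let $T_i=\big(\tfrac{2i-1}{2m},\tfrac{2i}{2m}\big)$. Use the latent rows $x_0-1+T_i$ and the latent columns $y_0+\sqrt m\,T_j$. By (2), $\det A>0$.

Choose $L\ge1$, independent of $m$, so that all row points, including those in $[x_0,x_*]$, lie in $[-L,L]$, and all frame column points satisfy $|y_j|\le L\sqrt m$. For a further column point $y$, the number $L'=|y|+L\sqrt m$ bounds $|y|$, $|y_j|$, and $|y-y_j|$. The Cauchy–Schwarz inequality and the Gaussian moment formula give

$$\int g(y)\,(L')^m e^{6\gamma LL'}\,dy\le C^mm^{m/2}.\tag{6}$$

Points of $T_i$ and $T_l$ are at least $|i-l|/(2m)$ apart, and $(i-1)!\,(m-i)!\ge2^{1-m}(m-1)!$. Hence, for any choice of one point from each frame interval,

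$$\prod_{l\ne i}|x_i-x_l|\ge C^{-m},\qquad\prod_{l\ne j}|y_j-y_l|\ge C^{-m}m^{m/2}.\tag{7}$$

Also, $g$ has integral at least $C^{-m}$ over each frame interval. By (2), each minor of cell masses is an integral of a determinant $D$ against the weights $g$. We compare the integrands with that of $\det A$.

*Bordering.* By Lemma A.2, adding $x$ and $y$ multiplies $D_m$ by at most $(2\gamma LL')^me^{3\gamma LL'}/m!$. Integrating and using (3) and (6) bounds the error by $C^mm^{m/2}/m!\le C^mm^{-m/2}$.

*Replacing a column.* By Lemma A.2, used twice, replacing $y_j$ with $y$ multiplies $D_m$ by at most

$$(L')^{m-1}e^{6\gamma LL'}\Big/\prod_{l\ne j}|y_j-y_l|.$$

Integrate over all the points, including both $y$ and $y_j$, and divide by the integral of $g$ over the interval of $y_j$. Cramer's rule, (6), and (7) give $|(A^{-1}q)_j|\le C^m$.

*Replacing a row.* The corresponding factor is at most $(2L)^{m-1}e^{6\gamma L^2\sqrt m}/\prod_{l\ne i}|x_i-x_l|\le C^m$. The same integration gives $|(A^{-\top}p)_i|\le C^m$.

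*Deleting a row and a column.* By Lemma A.2 and (7), deletion multiplies $D_m$ by at most $C^m(m-1)!\,m^{-m/2}$. Integrating and dividing by the two weight integrals gives $|(A^{-1})_{ji}|\le C^mm^{m/2}$. Summing over indices only changes $C$. □

*Proof of Theorem 2.*

*Upper bound.* The case $r=2$ holds by enlarging $C$. For $r\ge3$, let $Q\sim P$ be $\mathrm{TP}_r$, and use frames of sizes $r-2$ and $r-1$. For each of them $S_Q=S_P$. By (4), the last term of (1) under $Q$ lies between these two values. By Lemma A.3, both are within $C^rr^{-r/2}$ of the same term under $P$.

The bordering estimate used only that the frame intervals have positive latent length and satisfy the bounds involving $L$. On a grid, use the stated atoms as the frame and take $L=\max\{1,|\Phi^{-1}(\epsilon)|\}$. This proves the grid claim.

*Lower bound.* Choose $a\in(b_0,k)$ with $F(a)<F(k)$. Put $\ell=\tfrac12\big(x_*-\Phi^{-1}(F(a))\big)$ and $y_*=\Phi^{-1}(G(a))-2\sqrt r$. The latent rectangle

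$$R=\{|x-x_*|\le\ell,\ |y-y_*|\le\sqrt r\}$$

maps into $\{z\ge a',\ b\le a\}$ for some $a'>a$, and so into the loss region. Define

$$\chi(t)=(1-t^2)_+^{2r+2},\qquad\psi(x,y)=\chi'\Big(\frac{x-x_*}{\ell}\Big)\,\chi\Big(\frac{y-y_*}{\sqrt r}\Big),\qquad\tilde\varphi=\varphi+\tau\psi.$$

We show that $\tilde\varphi$ is $\mathrm{TP}_r$ for $\tau=C_1^{-r}r^{-r/2}$, with $C_1$ a large constant.

We use the following criterion. If $f_1,\dots,f_m$ are of class $C^{m-1}$ and the Wronskian of each initial segment is positive on an interval, then $\det[f_i(t_j)]>0$ at increasing points (Karlin & Studden, 1966, Chapter XI). Apply it first to the functions $\partial_x^i\tilde\varphi(x,\cdot)$ and then to the functions $\tilde\varphi(\cdot,y_j)$. It thus suffices that all leading minors of $[\partial_x^i\partial_y^j\tilde\varphi]_{i,j=0}^{r-1}$ be positive at every point $(\bar x,\bar y)$.

Fix such a point and divide $\tilde\varphi$ by $\phi_1(x)\phi_2(y)$, where

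$$\phi_1(x)=g(x)e^{\gamma(x-\bar x)\bar y},\qquad\phi_2(y)=g(y)e^{\gamma\bar xy}.$$

By the Leibniz rule, this does not change the signs of the leading minors. It turns $\varphi$ into $e^{\gamma(x-\bar x)(y-\bar y)}$. The derivative matrix at $(\bar x,\bar y)$ becomes $\operatorname{diag}(\gamma^ii!)+\tau N$, where $N$ is the derivative matrix of $\psi/(\phi_1\phi_2)$.

Outside $R$ we have $N=0$. On $R$, the relevant derivatives of $\psi$ equal those of the polynomial obtained by removing the positive parts. There $|\bar x|\le C$ and $|\bar y|\le C\sqrt r$. Both this polynomial and $1/(\phi_1\phi_2)$ are therefore bounded by $C^r$ on the complex bidisc $|x-\bar x|\le1$, $|y-\bar y|\le\sqrt r$. Cauchy's estimates give

$$\frac{|N_{ij}|}{\gamma^i\,i!}\le C^r\,j!\,r^{-j/2}\le C^rr^{r/2}.$$

For $C_1$ large, the matrix is strictly diagonally dominant by rows with positive diagonal. All its leading minors are then positive.

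Since $\int\psi\,dx=0$, the positive function $\tilde\varphi$ is a density with the same $Y$-margin as $\varphi$. Let $Q$ be its image under $(F^{-1}\circ\Phi,\ G^{-1}\circ\Phi)$. Then $Q$ is $\mathrm{TP}_r$, $Q\sim P$, and

$$w_r(k)\ge F_Q(k)-F(k)=\tau\ell\sqrt r\int\chi\ \ge\ \frac{2\tau\ell\sqrt r}{2r+3}\ \ge\ C^{-r}r^{-r/2}.\qquad\square$$

**Remark A.1** (The affiliation band on fine grids). Take this $Q$ with $r=2$. Rounding up to a mesh smaller than $a'-a$ keeps the perturbation in the loss region. The rounded versions of $P$ and $Q$ are affiliated and observationally equivalent, and their CDF gap at $k$ tends to $F_Q(k)-F(k)>0$.

### A.4 Confidence bands

**Lemma A.4** (Perturbing a frame)**.** *Let $A',p',q'$ differ from $A,p,q$ by at most $\eta$ in each entry, with $\eta\kappa(A)\le1/2$. Then $A'$ is invertible and*

$$|p'^\top A'^{-1}q'-p^\top A^{-1}q|\le2\eta\big(1+\|A^{-1}q\|_1\big)\big(1+\|A^{-\top}p\|_1\big).$$

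*Passing to the primed quantities at most doubles each of $\kappa(A)$, $1+\|A^{-1}q\|_1$, and $1+\|A^{-\top}p\|_1$.*

*Proof.* If $A'x=0$, then $\|x\|_1=\|A^{-1}(A-A')x\|_1\le\|x\|_1/2$. So $A'$ is invertible. The identity $A'^{-1}=A^{-1}-A^{-1}(A'-A)A'^{-1}$ gives $\kappa(A')\le\kappa(A)+\kappa(A')/2$.

Put $\beta=A^{-1}q$ and $\beta'=A'^{-1}q'$. The vector $e=A(\beta'-\beta)=(q'-q)-(A'-A)\beta'$ satisfies $\|e\|_\infty\le\eta(1+\|\beta'\|_1)$. Hence $\|\beta'-\beta\|_1\le(1+\|\beta'\|_1)/2$, and so $1+\|\beta'\|_1\le2(1+\|\beta\|_1)$. The claim for $p$ follows by transposition. Finally,

$$p'^\top\beta'-p^\top\beta=(p'-p)^\top\beta'+(A^{-\top}p)^\top e,$$

whose modulus is at most $\eta(1+\|\beta'\|_1)(1+\|A^{-\top}p\|_1)$. □

*Proof of Theorem 3(i).* Products of intervals pick out at most $(n+1)^4$ subsets of $n$ points. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) therefore gives

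$$\mathbb P(\mathcal E_n^c)\le8(n+1)^4e^{-n\eta_n^2/32}=\alpha.$$

On $\mathcal E_n$, the law $P$ is among those defining $\mathcal C_n$, and every such law has $d(Q,P)\le2\eta_n$. The width claim follows from Corollary 1. □

*Proof of Theorem 3(ii).* Put $\eta=2\eta_n$, and let $Q$ be $\mathrm{TP}_\infty$ with $d(Q,P)\le\eta$. Let $K_m=C_0^mm^{m/2}$, where $C_0$ is the constant of Lemma A.3. Choose the largest $m$ with $\eta K_{m+1}\le1/2$. For large $n$ we have $m\ge1$ and $m=O(\log n/\log\log n)$. Maximality gives $\eta K_{m+2}>1/2$, and hence $m^{-m/2}\le C^m\eta$.

Let $I=(b_0,z]$ with $b_0<z\le k$, and let $J=[b_0,k)$. For the frames of sizes $m$ and $m+1$, every entry of $A,p,q$ is the mass of a rectangle in the win region. Lemmas A.3 and A.4 give $|S_Q(I,J)-P(I\times J)|\le C^m\eta$ for both frames. By (4), $Q(I\times J)$ lies between the two values of $S_Q$. Thus $|Q(I\times J)-P(I\times J)|\le C^m\eta$.

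The rest of $\{Z\le z\}$ consists of two rectangles in the win region and a subset of $\{B<b_0\}$. Each contributes a discrepancy of at most $\eta$. For $z\le b_0$ the whole discrepancy is at most $2\eta$. Therefore $\sup_{z\le k}|F_Q(z)-F(z)|\le C^m\eta$, which is the stated rate.

On $\mathcal E_n$, Lemma A.4 also shows that these two frames satisfy $\eta_n\kappa(\hat A)\le2\eta_n\kappa(A)\le1/2$ and $\hat e\le C^m\eta$. So the plug-in bounds of Section 3 attain the same rate. □

*Proof of Theorem 3(iii).* We approximate a perturbation that the log cannot see by perturbations that preserve $\mathrm{TP}_\infty$. All laws of $(X,Y)$ are carried to $(Z,B)$ by the fixed maps of Appendix A.3.

*Step 1.* Take $\psi$ from the proof of Theorem 2 with $r=2$. Let $f_0$ be the multiple of $\psi/\varphi$ with $\mathbb E[f_0\mathbf 1\{X\le x_*\}]=1$. It is bounded, vanishes on wins, and satisfies $\mathbb E[f_0\mid Y]=0$. Hence $\mathbb E[f_0\mid O]=0$.

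*Step 2.* Realize $(X,Y)$ as $(\xi_0,\xi_T)$, where $\xi$ is the stationary Gaussian Markov process with covariance $e^{-|t-s|}$ and $e^{-T}=\rho$. Take $0<t_1<\dots<t_N<T$ and bounded functions $h_i$ with $\mathbb Eh_i(\xi_{t_i})=0$. For small $\epsilon$, reweight the process by $\prod_i(1+\epsilon h_i(\xi_{t_i}))$ and normalize.

The new density of $(X,Y)$ is a composition of Gaussian transition kernels with positive weights, so it is $\mathrm{TP}_\infty$ by (T2). Its ratio to $\varphi$ is, uniformly,

$$1+\epsilon f+O(\epsilon^2),\qquad f=\sum_i\mathbb E\big[h_i(\xi_{t_i})\mid X,Y\big].$$

*Step 3.* These functions $f$ form a linear space, and we claim it is dense among the mean-zero elements of $L^2(\varphi)$. Suppose a mean-zero $f_1$ is orthogonal to it. Then $\mathbb E[f_1e^{\mathrm i\theta\xi_t}]=0$ for all real $\theta$ and all $t\in(0,T)$. Now

$$\xi_t=\frac{\sinh(T-t)\,X+\sinh(t)\,Y}{\sinh T}+\varepsilon_t,$$

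with $\varepsilon_t$ Gaussian and independent of $(X,Y)$. So the Fourier transform of $f_1\varphi$ vanishes on the open positive quadrant. That transform is entire, and hence $f_1=0$.

*Step 4.* Fix $\delta\in(0,1/4)$ and choose $f$ with $\|f-f_0\|_2\le\delta$. Let $Q_n$ be the law of Step 2 with $\epsilon=2M/\sqrt n$. For large $n$,

$$F_{Q_n}(k)-F(k)\ge\tfrac34\epsilon-O(\epsilon^2)>M/\sqrt n.$$

The likelihood ratio of one record is $1+\epsilon\,\mathbb E[f\mid O]+O(\epsilon^2)$, and $\|\mathbb E[f\mid O]\|_2\le\delta$. The $\chi^2$ divergence between the laws of the two logs of size $n$ is thus at most $e^{4M^2\delta^2}-1+o(1)$. Total variation is at most the square root of this divergence. Under $P$, the interval $\mathcal I_n$ therefore contains both $F(k)$ and $F_{Q_n}(k)$ with probability at least

$$1-2\alpha-\big(e^{4M^2\delta^2}-1\big)^{1/2}-o(1).$$

Let $n\to\infty$ and then $\delta\downarrow0$. □

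### A.5 Counterexamples

*Proof of Proposition 2.*

(i) Let $B$ be standard normal and $E_1,E_2$ standard exponential, all independent. Compare $Z=B+E_1-E_2$ with $Z'=B+\log2-E_2$. Both noise terms have density $e^x/2$ on $x\le0$, so the observable laws agree. The mean prices are $0$ and $\log2-1$. Both joint densities are built from $e^{x-y}\mathbf 1\{x\le y\}$ and its transpose by shifts, composition, and positive weights. They are $\mathrm{TP}_\infty$ by (T2).

(ii) Let $z_0=\max\{z:F(z)=0\}$, so that $0<G(z_0)<1$. Define $Q$ by resetting the price to $z_0$ whenever $B<z_0$. Those auctions are lost under both laws. Hence $Q\sim P$, while $F_Q(z_0)=G(z_0)>0=F(z_0)$.

To check total positivity, split any price intervals into their parts in $(-\infty,z_0]$ and $(z_0,\infty)$. Split the bid intervals into their parts in $(-\infty,z_0)$ and $[z_0,\infty)$. The refined cell matrix of $Q$ is block diagonal. Its first block has at most one nonzero row, and its second is a cell matrix of $P$. Each minor is zero or a product of minors of the blocks, and so is nonnegative. Minors for the original intervals are sums of these.

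(iii) By (2), every minor of the joint pmf over the supported prices and bids is strictly positive. There are finitely many. Moving a small mass from $(k+1,b_0)$ to $(k,b_0)$ keeps them positive. Both cells are losses at the same bid, so the observable law is unchanged and $F(k)$ increases.

(iv) Take $\tilde\varphi$ and $Q\sim P$ from the proof of Theorem 2 with $r=2$, and put $2\delta=F_Q(k)-F(k)$. Convolve $\tilde\varphi$ with the $\mathcal N(0,\sigma^2I)$ density, and map the result to a law $Q_\sigma$ of $(Z,B)$. The smoothed density and its margins are positive and analytic, so $Q_\sigma$ is regular. Also $Q_\sigma\to Q$ in total variation as $\sigma\downarrow0$.

Fix $n$. Under $P$, the interval contains both $F(k)$ and $F_{Q_\sigma}(k)$ with probability at least $1-2\alpha-o(1)$ as $\sigma\downarrow0$. These two values differ by at least $\delta$ for small $\sigma$. Letting $\sigma\downarrow0$ proves the claim. □
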